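\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Short Proof That There is No Rotational Indeterminacy
in the Approximate Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Gersing's theorem that, up to sign, the normalised
population principal components of an approximate factor model have a mean
square limit, which they approach at rate $n^{-1/2}$. We form one
cross-sectional average for each factor and expand it in the principal
components. Pythagoras' theorem and a counting argument then give the result,
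with an explicit constant. No eigenvectors of different matrices are compared
and no perturbation theorem is quoted. The same argument covers the loadings,
shows that the rate is sharp, and yields consistency of the sample principal
components.
\end{abstract}

\section{Introduction}

Consider a stationary panel $(y_{it}: i\in\mathbb N,\ t\in\mathbb Z)$ with mean
zero that follows the approximate factor model of \cite{CR83}, \cite{SW02} and
\cite{BN02},
\begin{align}
 y_{it} &= C_{it}+e_{it}=\Lambda_iF_t+e_{it}, \label{eq:model}\\
 y_t^n &= C_t^n+e_t^n=\Lambda^nF_t+e_t^n. \label{eq:vector}
\end{align}
Here $F_t$ holds $r$ factors, the loadings $\Lambda_i$ are non-random row
vectors, and the idiosyncratic terms $e_{it}$ are weakly correlated across $i$.
Equation \eqref{eq:vector} stacks the first $n$ units.

The classical theory compares the sample principal components $\hat F_t^n$ with
a data-dependent transformation of the factors,
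\[
 \norm{\hat F_t^n-\hat H_nF_t}\overset{P}{\to}0\quad\text{as } n,T\to\infty .
\]
\cite{BN13} remove $\hat H_n$ by restricting the model at each $n$ and $T$, and
\cite{JUY23} replace it by a matrix that does not involve the observed data.
Its probability limit can be found by passing to the limit in the sample
eigenvalue equation \citep{SW02,Bai03,BN20}. At the population level, the
closeness of principal components and factors is studied by \cite{SM95} and
\cite{FLM13}.

\citet[Theorem 1]{G24} shows that the normalised population principal
components $F_t^{n,y}$ of $y_t^n$ and $F_t^{n,C}$ of $C_t^n$ have a common limit
$F_t^\infty$, with
\begin{equation}\label{eq:main}
 \norm{F_t^{n,y}-F_t^\infty}=\mathcal O_{ms}(n^{-1/2}),\qquad
 \norm{F_t^{n,C}-F_t^\infty}=\mathcal O_{ms}(n^{-1/2}).
\end{equation}
The revised paper \citep[Theorem 3]{BG26} states this together with the
convergence of the loadings. The proof in \cite{G24} passes through four
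matrices: the variance of $y_t^n$, the variance of $C_t^n$, the matrix
$n^{-1}(\Lambda^n)'\Lambda^n$, and its limit. It compares the eigenvalues and
eigenvectors of the first pair and of the last pair by the expansions of
\cite{W65}, converts between the middle two, controls the inverse square roots
of the eigenvalues, and reassembles the components. \citet[Lemma 5]{G26}, like
\cite{B22}, obtains such comparisons from Weyl's inequality and the
Davis--Kahan theorem in the form of \cite{YWS15}.\footnote{Our comparison is with
these arguments. We have not consulted the appendix of \cite{BG26}.}

This paper proves \eqref{eq:main}, under the same assumptions, without any of
these comparisons. We start from the limit. Let $\bar y_{jt}$ be the
cross-sectional average of the $y_{it}$ weighted by their loadings on
$F_{jt}^\infty$. One line of algebra shows that $\bar y_{jt}$ is within
$\mathcal O_{ms}(n^{-1/2})$ of $d_jF_{jt}^\infty$, where $d_1>\dots>d_r>0$ are
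constants. Expanding the same difference in the principal components gives
\[
 \E\big(\bar y_{jt}-d_jF_{jt}^\infty\big)^2
 =\sum_k\rho_{jk}^2\Big(\frac{\mu_k}{n}-d_j\Big)^2,
 \qquad \sum_k\rho_{jk}^2=1,
\]
where $\rho_{jk}$ is the correlation of $F_{jt}^\infty$ with the $k$-th
component and $\mu_k$ is the $k$-th eigenvalue. (A term with $\mu_0=0$ takes up
the remainder.) Hence nearly all the weight lies on eigenvalues with $\mu_k/n$
close to $d_j$. Since only $r$ eigenvalues are large, there is just one of these
for each $j$, so $\rho_{jj}^2$ is close to one.

The ingredients are classical. Cross-sectional averaging goes back to \cite{C83}
and \cite{CR83}; see also \cite{FL01}. The identity is the calculation behind the
residual bounds for an approximate eigenvector (\citealp{DK70};
\citealp[Chapters 4 and 11]{P98}). We carry it out for the operator
$z\mapsto n^{-1}\sum_i\E[y_{it}z]\,y_{it}$ on random variables, which is the
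population analogue of the $T\times T$ matrix of \cite{CK86}. The simplification
comes from testing this operator on the limit factors themselves. Every step is
proved below, and the only fact about eigenvalues that we take for granted is the
spectral theorem for symmetric matrices.

\section{General Setup}

Write $\Gamma_y^n,\Gamma_C^n,\Gamma_e^n$ for the variance matrices of
$y_t^n,C_t^n,e_t^n$, and let $n>r$. For a symmetric matrix $A$, let
$\mu_1(A)\ge\mu_2(A)\ge\cdots$ be its eigenvalues. The diagonal matrix $M(A)$
holds the first $r$ of them, and the rows of $P(A)$ are corresponding orthonormal
eigenvectors. The objects of interest are
\[
 F_t^{n,y}\equiv M^{-1/2}(\Gamma_y^n)P(\Gamma_y^n)y_t^n,\qquad
 F_t^{n,C}\equiv M^{-1/2}(\Gamma_C^n)P(\Gamma_C^n)C_t^n .
\]
Their loadings $\Lambda_i(\Gamma_y^n)$ and $\Lambda_i(\Gamma_C^n)$ are the
$i$-th rows of $P(A)'M^{1/2}(A)$ for $A=\Gamma_y^n$ and $A=\Gamma_C^n$.
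We use $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $\norm{z}_{L^2}\equiv(\E\norm{z}^2)^{1/2}$. The notation
$z_n=\mathcal O_{ms}(a_n)$ means $\norm{z_n}_{L^2}=\mathcal O(a_n)$.

\begin{assumption}[Factor Structure]\label{A:structure}
Model \eqref{eq:model} holds with $\E F_tF_t'=I_r$, $\E F_te_{it}=0$ for all $i$,
and $B\equiv\sup_n\mu_1(\Gamma_e^n)<\infty$.
\end{assumption}

\begin{assumption}[Loadings]\label{A:loadings}
Let $\Gamma_\Lambda^n\equiv n^{-1}(\Lambda^n)'\Lambda^n$.
\begin{itemize}
 \item[(i)] $\norm{\Gamma_\Lambda^n-\Gamma_\Lambda}=\mathcal O(n^{-1/2})$ for a
 matrix $\Gamma_\Lambda$ with eigenvalues $d_1>\dots>d_r>0$.
 \item[(ii)] $\sup_i\norm{\Lambda_i}<\infty$.
\end{itemize}
\end{assumption}

These are the assumptions of \cite{G24}. The orthogonality of $F_t$ and $e_{it}$
is part of the model there, and is explicit in \citet[Theorem 2]{BG26}. The
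remaining conditions in \cite{G24}, that $\mu_r(\Gamma_C^n)$ diverges and that
$\E e_{it}^2$ is bounded, follow from those above.

Choose an orthogonal $P_\Lambda$ with
$P_\Lambda\Gamma_\Lambda P_\Lambda'=D_\Lambda\equiv\diag(d_1,\dots,d_r)$, and set
\[
 F_t^\infty\equiv P_\Lambda F_t,\qquad
 \Lambda_i^\infty\equiv\Lambda_iP_\Lambda',\qquad
 \gamma\equiv\tfrac12\min_{1\le j\le r}(d_j-d_{j+1}),\quad d_{r+1}\equiv0 .
\]

\section{The Convergence Result}

Each principal component is defined only up to sign. We take the sign for which
its correlation with the corresponding entry of $F_t^\infty$ is non-negative.
After Theorem \ref{th:loadings} we relate this to fixing the sign by a loading.

The following lemma makes no use of the factor structure.

\begin{lemma}\label{lem}
Let $y$ be a random $n$-vector with finite second moments. Let
$\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\E yy'$, with orthonormal row
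eigenvectors $p_k$, and put $W_k\equiv\mu_k^{-1/2}p_ky$ when $\mu_k>0$. Given
random variables $f_1,\dots,f_r$ with $\E f_j^2=1$, define
\[
 \lambda_j\equiv\E[yf_j],\qquad \bar y_j\equiv n^{-1}\lambda_j'y,\qquad
 \eta_j\equiv\norm{\bar y_j-d_jf_j}_{L^2}.
\]
Suppose that $\mu_{r+1}\le\gamma n$ and $\max_j\eta_j<\gamma$. Then, for
$j=1,\dots,r$,
\begin{itemize}
 \item[(i)] $|\mu_j/n-d_j|\le\eta_j$, and in particular $\mu_j>0$;
 \item[(ii)] $\norm{W_j-f_j}_{L^2}\le\sqrt2\,\eta_j/\gamma$, if the sign of $p_j$
 is such that $\E W_jf_j\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be the rank of $\E yy'$, and put $m_k\equiv\mu_k/n$ and $m_0\equiv0$. The
variables $W_1,\dots,W_q$ are orthonormal and
$y=\sum_{k=1}^q\mu_k^{1/2}p_k'W_k$ almost surely. Write
$f_j=\sum_{k=1}^q\rho_{jk}W_k+R_j$ with $R_j$ orthogonal to every $W_k$, and let
$\rho_{j0}\equiv\norm{R_j}_{L^2}$. Then
$\lambda_j=\sum_{k=1}^q\mu_k^{1/2}\rho_{jk}p_k'$, so
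$\bar y_j=\sum_{k=1}^qm_k\rho_{jk}W_k$. By Pythagoras' theorem, for every real $d$,
\begin{equation}\label{eq:identity}
 \norm{\bar y_j-df_j}_{L^2}^2=\sum_{k=0}^q\rho_{jk}^2(m_k-d)^2,
 \qquad \sum_{k=0}^q\rho_{jk}^2=1 .
\end{equation}

(i) Taking $d=d_j$ shows that some $m_k$ is within $\eta_j<\gamma$ of $d_j$. The
$r$ intervals $(d_j-\gamma,d_j+\gamma)$ are disjoint and lie above $\gamma$, and
only $m_1\ge\dots\ge m_r$ can exceed $\gamma$. As no interval is missed, the
$j$-th one contains $m_j$ and no other $m_k$. This gives (i).

(ii) We have just seen that $|m_k-d_j|\ge\gamma$ for all $k\ne j$, so
\eqref{eq:identity} gives $\eta_j^2\ge\gamma^2(1-\rho_{jj}^2)$. Since
$0\le\rho_{jj}\le1$,
\[
 \norm{W_j-f_j}_{L^2}^2=2(1-\rho_{jj})\le2(1-\rho_{jj}^2)\le2\eta_j^2/\gamma^2 .
 \qedhere
\]
\end{proof}

In the factor model, both hypotheses of the lemma can be read off from
\eqref{eq:vector}.

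\begin{theorem}[Convergence of the Principal Components]\label{th:main}
Under A\ref{A:structure} and A\ref{A:loadings}(i),
\begin{itemize}
 \item[(i)] $\norm{F_t^{n,y}-F_t^\infty}=\mathcal O_{ms}(n^{-1/2})$;
 \item[(ii)] $\norm{F_t^{n,C}-F_t^\infty}=\mathcal O_{ms}(n^{-1/2})$.
\end{itemize}
More precisely, let
$\varepsilon_n^2\equiv\norm{\Gamma_\Lambda^n-\Gamma_\Lambda}_F^2
+n^{-1}B\tr\Gamma_\Lambda^n$. If $\varepsilon_n<\gamma$ and $n\ge B/\gamma$, both
differences have $L^2$ norm at most $\sqrt2\,\varepsilon_n/\gamma$.
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem} with $y=y_t^n$ and $f_j=F_{jt}^\infty$. By
A\ref{A:structure}, $\lambda_j$ is the $j$-th column of $\Lambda^nP_\Lambda'$.
The differences $\bar y_j-d_jf_j$ are therefore the entries of
\[
 n^{-1}P_\Lambda(\Lambda^n)'y_t^n-D_\Lambda P_\Lambda F_t
 =P_\Lambda\Big[(\Gamma_\Lambda^n-\Gamma_\Lambda)F_t+n^{-1}(\Lambda^n)'e_t^n\Big].
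\]
The two terms in brackets are uncorrelated, so
\[
 \sum_{j=1}^r\eta_j^2=\norm{\Gamma_\Lambda^n-\Gamma_\Lambda}_F^2
 +n^{-2}\tr\big[(\Lambda^n)'\Gamma_e^n\Lambda^n\big]\le\varepsilon_n^2<\gamma^2 .
\]
Next, $\Lambda^n$ has $r$ columns, so the span of $p_1,\dots,p_{r+1}$ contains a
unit vector $v$ with $v\Lambda^n=0$. Thus
$\mu_{r+1}\le v\Gamma_y^nv'=v\Gamma_e^nv'\le B\le\gamma n$. Lemma \ref{lem}(ii),
squared and summed over $j$, gives the stated bound. By A\ref{A:loadings}(i),
$\varepsilon_n=\mathcal O(n^{-1/2})$, so the bound applies for all large $n$ and
has the stated order.

(ii) This is (i) for the model with $e_{it}=0$.
\end{proof}

The main result is now proved. The loadings follow by the Cauchy--Schwarz
argument of \citet[Theorem 2]{G24}.

\begin{theorem}[Convergence of the Loadings]\label{th:loadings}
Under A\ref{A:structure} and A\ref{A:loadings},
\begin{itemize}
 \item[(i)] $\max_{i\le n}\norm{\Lambda_i(\Gamma_y^n)-\Lambda_i^\infty}
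 =\mathcal O(n^{-1/2})$;
 \item[(ii)] $\max_{i\le n}\norm{\Lambda_i(\Gamma_C^n)-\Lambda_i^\infty}
 =\mathcal O(n^{-1/2})$;
 \item[(iii)] $\norm{n^{-1}\sum_{i=1}^n(\Lambda_i^\infty)'\Lambda_i^\infty
 -D_\Lambda}=\mathcal O(n^{-1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\Lambda_i(\Gamma_y^n)=\E[y_{it}(F_t^{n,y})']$ and
$\Lambda_i^\infty=\E[y_{it}(F_t^\infty)']$. Their difference has norm at most
$\norm{y_{it}}_{L^2}\norm{F_t^{n,y}-F_t^\infty}_{L^2}$, and
$\E y_{it}^2\le\norm{\Lambda_i}^2+B$. This proves (i), and (ii) is the case
$e_{it}=0$. The matrix in (iii) equals
$P_\Lambda(\Gamma_\Lambda^n-\Gamma_\Lambda)P_\Lambda'$.
\end{proof}

\paragraph{Signs.}
\cite{G24} fixes signs by making the loading of unit $j$ on component $j$
positive. Since $\Gamma_\Lambda>0$, some $r$ of the $\Lambda_i^\infty$ form a
non-singular matrix, and its determinant has a non-zero term. After reordering
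finitely many units and choosing the signs of the rows of $P_\Lambda$, we may
thus assume $\Lambda_{jj}^\infty>0$ for all $j\le r$; compare
\citet[Section 2.1]{BG26}. By Theorem \ref{th:loadings} the two conventions then
agree for large $n$, so both theorems hold under either. The reordering matters,
because a loading that tends to zero may change sign infinitely often.

\paragraph{Sharpness.}
Suppose that $\Gamma_e^n\ge bI_n$ for some $b>0$ and all $n$. The idiosyncratic
part of $\bar y_j$ is orthogonal to the factors and has variance at least
$b\norm{\lambda_j}^2/n^2$. Hence \eqref{eq:identity} with $d=m_j$ gives
\[
 \frac{b\norm{\lambda_j}^2}{n^2}\le\norm{\bar y_j-m_jf_j}_{L^2}^2
 \le m_1^2(1-\rho_{jj}^2)\le m_1^2\norm{F_{jt}^{n,y}-F_{jt}^\infty}_{L^2}^2 .
\]
As $\norm{\lambda_j}^2/n\to d_j$ and $m_1\to d_1$, the error in Theorem
\ref{th:main}(i) is then exactly of order $n^{-1/2}$.

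\section{Sample Components without Rotation Matrices}

Lemma \ref{lem} holds on any probability space, so it also applies to the
empirical distribution of a sample. This section records that by-product; the
results above do not depend on it. Let
$\hat\Gamma_y^n\equiv T^{-1}\sum_{s=1}^Ty_s^n(y_s^n)'$, with eigenvalues
$\hat\mu_k$. Define $\hat F_t^n$ and $\hat\Lambda_i$ as $F_t^{n,y}$ and
$\Lambda_i(\Gamma_y^n)$, with $\hat\Gamma_y^n$ in place of $\Gamma_y^n$ and with
signs such that $\sum_{s=1}^T\hat F_{js}^nF_{js}^\infty\ge0$.

\begin{assumption}[Sample Moments]\label{A:sample}
There is $K<\infty$ such that
$\E\big(T^{-1}\sum_{s=1}^Ta_sb_s-\E a_tb_t\big)^2\le K/T$ for all $T$ and all
series $a_t,b_t$ taken from $F_{1t},\dots,F_{rt},e_{1t},e_{2t},\dots$
\end{assumption}

This follows by polarisation from the third assumption of \cite{G24}, read with
uniform constants. Because the loadings are bounded, the same inequality holds
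with a larger $K$ for any two of the series $y_{it}$ and $F_{jt}^\infty$.

\begin{theorem}[Consistency of Factors and Loadings]\label{th:sample}
Let $\delta\equiv\max(n^{-1/2},T^{-1/2})$. Under
A\ref{A:structure}--A\ref{A:sample}, for fixed $t$ and $i$ and $n,T\to\infty$,
\[
 \norm{\hat F_t^n-F_t^\infty}=\mathcal O_P(\delta),\qquad
 \norm{\hat\Lambda_i-\Lambda_i^\infty}=\mathcal O_P(\delta).
\]
\end{theorem}

\begin{proof}
Write $\norm{z}_T^2\equiv T^{-1}\sum_{s=1}^Tz_s^2$ and $f_{js}\equiv F_{js}^\infty$.
Keep $\lambda_j$ and $\bar y_{js}=n^{-1}\lambda_j'y_s^n$ from the proof of Theorem
\ref{th:main}, and put $u_j\equiv T^{-1}\sum_sy_s^nf_{js}-\lambda_j$. By
A\ref{A:sample},
\[
 \norm{\hat\Gamma_y^n-\Gamma_y^n}_F=\mathcal O_P(n\delta),\qquad
 \norm{u_j}=\mathcal O_P(n^{1/2}\delta),\qquad
 \norm{f_j}_T=1+\mathcal O_P(\delta).
\]
Also $\hat\mu_1\le\tr\hat\Gamma_y^n=\mathcal O_P(n)$. Choosing $v$ as before, but
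from the eigenvectors of $\hat\Gamma_y^n$, gives
$\hat\mu_{r+1}\le B+\norm{\hat\Gamma_y^n-\Gamma_y^n}=o_P(n)$.

Apply Lemma \ref{lem} to the uniform distribution on $\{1,\dots,T\}$ and the
variables $f_j/\norm{f_j}_T$. The residuals in the lemma are now at most
\[
 \frac{\norm{\bar y_j-d_jf_j}_T+n^{-1}\hat\mu_1^{1/2}\norm{u_j}}{\norm{f_j}_T}
 =\mathcal O_P(\delta),
\]
since $\E\norm{\bar y_j-d_jf_j}_T^2\le\varepsilon_n^2$. The hypotheses thus hold
with probability tending to one, and we obtain
$\hat\mu_j/n=d_j+\mathcal O_P(\delta)$ and
$\norm{\hat F_j^n-f_j}_T=\mathcal O_P(\delta)$.

The $j$-th column of estimated loadings is
$\hat\lambda_j=T^{-1}\sum_sy_s^n\hat F_{js}^n$, so
\[
 |\hat\Lambda_{ij}-\Lambda_{ij}^\infty|
 \le|(u_j)_i|+\norm{y_i}_T\norm{\hat F_j^n-f_j}_T=\mathcal O_P(\delta).
\]
Squaring this inequality and summing over $i$ gives
$\norm{\hat\lambda_j-\lambda_j}=\mathcal O_P(n^{1/2}\delta)$. Finally,
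$\norm{y_t^n}=\mathcal O_P(n^{1/2})$, and hence
\[
 \frac{\hat\mu_j}{n}\hat F_{jt}^n=n^{-1}\hat\lambda_j'y_t^n
 =\bar y_{jt}+\mathcal O_P(\delta)=d_jF_{jt}^\infty+\mathcal O_P(\delta).
\]
Dividing by $\hat\mu_j/n$ finishes the proof.
\end{proof}

Theorem \ref{th:sample} gives the rate in probability, as in
\citet[Theorem 1]{G26}. \citet[Theorem 3]{G24} states the sample rate in mean
square and adds a claim for fixed $T$. We do not assert those two statements.

\section{Conclusion}

The mean square convergence of the normalised population principal components
rests on two facts. Averaging the panel with the loadings of a limit factor
nearly reproduces a multiple of that factor, and at most $r$ eigenvalues of
$\Gamma_y^n$ exceed $B$. When the multiples are distinct, identity
\eqref{eq:identity} matches each factor with one principal component and bounds
the distance between them.

\end{document}
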